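# OPTIMAL RATES OF DETERMINISTIC SPLITTING METHODS FOR LINEARLY COUPLED MONOTONE INCLUSIONS AND FOR VARIATIONAL INEQUALITIES OVER THEIR SOLUTION SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider consistent systems of maximal monotone inclusions on an infinite-dimensional Hilbert space, coupled by finitely many linear equations with scalar coefficients. For every coupling, we prove that the best worst-case residual of a deterministic method after $N$ evaluations of the unit-step resolvents either decays at least geometrically or has the exact order $N^{-\alpha}$. The exponents $\alpha$ that occur are precisely the rational numbers in $[0,1]$. For a monotone and Lipschitz variational inequality over the solution set, we determine the optimal rate up to a logarithmic factor. The exponents that occur are then precisely the rational numbers in $[0,1/2]$.

**Keywords.** Hierarchical variational inequality; Monotone inclusion; Oracle complexity; Splitting method.

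**2020 Mathematics Subject Classification.** 47H05, 65K15, 90C60.

## 1. Introduction

Let $\mathscr H$ be a real Hilbert space. For $k=1,\dots,K$, let $M_k:\mathscr H^{n_k}\rightrightarrows\mathscr H^{n_k}$ be maximal monotone, and put $n=n_1+\dots+n_K$. A *coupling* is a linear subspace $V\subset\mathbb R^{2n}$. We write $V_{\mathscr H}$ for the set of vectors in $\mathscr H^{2n}$ that satisfy the linear equations defining $V$.

Our subject is the linearly coupled inclusion problem

$$\text{Find } z=(y,v)\in V_{\mathscr H}\ \text{ with }\ v_k\in M_ky_k,\quad k=1,\dots,K,\tag{1.1}$$

together with the variational inequality over its solution set $\mathscr S$,

$$\text{Find } z\in\mathscr S\ \text{ with }\ \langle\mathscr Fz,z'-z\rangle\ge0\quad\forall z'\in\mathscr S,\tag{1.2}$$

where $\mathscr F$ is monotone and Lipschitz continuous.

The equations $y_k=T_kx$, $v_k=0$, with matrices $T_k$, give the split variational inclusions with multiple output sets of [1, 2]. Other couplings give zeros of sums, split variational inequalities [3], linkage problems [4], compositions of monotone operators [5], and games with linear interactions. Strongly monotone and cocoercive operators are also covered, through the substitutions $v\mapsto v-\mu y$ and $y\mapsto y-\mu v$.

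For $K=1$ and $V=\{v=0\}$, problem (1.1) asks for a zero of one operator. Halpern's iteration then has residual $O(1/N)$ [6, 7], and Park and Ryu [8] proved this optimal. Matching bounds are known in several other individual models, including higher-order [9] and finite-sum [10] ones. For several operators, there are structure theorems for splitting methods [11, 12] and semidefinite programs for designing them [13, 14].

Taiwo, Reich and Agarwal [1] treated (1.2) for multiple output sets and strongly monotone $\mathscr F$. They proved strong convergence, without a rate, for two methods based on Tseng's splitting [15]. For one lower-level inclusion, gaps of order $N^{-1/2}$ at both levels are obtained in [16] and, up to logarithms, in [17].

These results leave open how fast a given split problem can be solved, and which rates are possible at all. We answer both questions for all couplings. We assume that the problem is consistent, that $\mathscr H$ is infinite-dimensional, and that methods are deterministic and use the resolvents $(I+M_k)^{-1}$. Constants may depend on $V$.

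- The optimal residual for (1.1) either decays at least geometrically or has exact order $N^{-\alpha}$, with $\alpha\in\mathbb Q\cap[0,1]$. An explicit semidefinite program determines $\alpha$, and a linear recursion attains the rate (Theorem 3.1). In particular, no coupling has an optimal rate such as $N^{-2}$ or $N^{-1}\log N$.
- Unless the coupling forces solutions to be unique, the optimal error for (1.2) is $N^{-\beta}$ up to a logarithmic factor, with $\beta\in\mathbb Q\cap[0,1/2]$ (Theorem 3.2).
- Every such $\alpha$ and every such $\beta$ occurs (Theorem 3.3).

To our knowledge, no problem of type (1.1) was previously known to have an optimal exponent strictly between $1/2$ and $1$.

Several ingredients come from earlier work. Paired scaling inequalities and a duplicated operator are used in gain-scheduled control [18], and the necessity of diagonal scalings is known in robust stability [19]. Our lower bound uses a resisting oracle [20] and shift operators, as in [8]. The last step of Algorithm 3.1 resembles recursive regularization [21], and Algorithm 3.2 uses a Morozov-type discrepancy principle. Our examples exploit Hölder error bounds of the kind studied by Sturm [22].

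Section 2 sets up the model and collects known lemmata. Section 3 contains the two algorithms and the main theorems. Section 4 treats multiple output sets and a five-player game with exponent $3/4$. We conclude in Section 5.

## 2. Preliminaries

Matrices act on powers of $\mathscr H$ in the obvious way. An inequality between quadratic forms on $V$ extends to $V_{\mathscr H}$ by expansion in an orthonormal basis. We put
$$\operatorname{res}(z):=\operatorname{dist}(z,V_{\mathscr H}),\qquad \|p\|_w^2:=\sum_kw_k\|p_k\|^2 .$$
The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $V$. Unless stated otherwise, we write $z=(p,q)$ in the orthogonal coordinates
$$p=(y+v)/\sqrt2,\qquad q=(y-v)/\sqrt2 .$$

**Lemma 2.1.** (Minty; see [23]) *In these coordinates, the graphs of maximal monotone operators $M_k$ are exactly the graphs $q_k=R_kp_k$ of everywhere defined nonexpansive maps. Moreover, $R_kp_k=\sqrt2(I+M_k)^{-1}(\sqrt2p_k)-p_k$.*

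**Definition 2.1.** A *call* submits $p\in\mathscr H^n$ and returns $Rp=(R_kp_k)_k$. For (1.2), it also evaluates $\mathscr F$ at one point. A *method* is any deterministic rule that knows $V$ and chooses each call from the earlier answers. Its output is the graph point $\zeta=(p,Rp)$ of its last call.

The following names are borrowed from rigidity theory.

**Definition 2.2.** Let $\mathscr G=\mathbb R^{2n}$, $\delta\in[0,1]$ and $t=1+\delta$. For $z=(p,q)$ and $\xi=(a,b)$, set
$$d_k(z)=t\|p_k\|^2-\|q_k\|^2,\qquad e_k(\xi)=\|b_k\|^2-t^{-1}\|a_k\|^2 .$$

(i) A *$\delta$-flex* is a vector $z\in V_{\mathscr G}$ with $\|z\|\le1$ and $d_k(z)\ge0$ for all $k$.

(ii) A *$\delta$-stress* is a vector $\xi\in V_{\mathscr G}^\perp$ with $\|\xi\|\le1$ and $e_k(\xi)\ge0$ for all $k$.

(iii) Taking maxima over $\delta$-flexes and $\delta$-stresses, we define
$$\rho(\delta)=\max_{z,\xi}\sum_k\sqrt{d_k(z)e_k(\xi)},\qquad \sigma(\delta)=\max_z\Big(\sum_kd_k(z)\Big)^{1/2}.$$

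Both functions are nondecreasing, and $\rho\le\sigma\le\sqrt2$. As $z$ ranges over the unit ball of $V_{\mathscr G}$, its Gram matrix ranges over all positive semidefinite matrices with trace at most $1$ and range in $V$. Each $d_k(z)$ is linear in this matrix, and the analogous statements hold for $\xi$. Thus $\rho(\delta)$ and $\sigma(\delta)^2$ are values of semidefinite programs.

**Lemma 2.2.** [6] *Let $G$ be a nonexpansive map of a Hilbert space with fixed point $\bar x$. If $x_{i+1}=\frac1{i+2}x_0+\frac{i+1}{i+2}Gx_i$, then $\|x_i-Gx_i\|\le2\|x_0-\bar x\|/(i+1)$.*

The next lemma is Tseng's basic estimate with the strong monotonicity term retained.

**Lemma 2.3.** [15] *Let $A$ be maximal monotone and let $B$ be monotone and $L$-Lipschitz. Suppose that $A+B$ is $\mu$-strongly monotone, $0<\mu\le L$, with zero $\bar x$. For $\lambda=1/(3L)$, let*
$$y_i=(I+\lambda A)^{-1}(x_i-\lambda Bx_i),\qquad x_{i+1}=y_i-\lambda(By_i-Bx_i).$$
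*Then $(x_i-x_{i+1})/\lambda\in(A+B)y_i$, and*
$$\|x_{i+1}-\bar x\|^2\le\|x_i-\bar x\|^2-\tfrac89\|x_i-y_i\|^2-2\lambda\mu\|y_i-\bar x\|^2\le(1-\lambda\mu)\|x_i-\bar x\|^2 .$$

**Lemma 2.4.** [24, 25] *The supremum of a bounded semialgebraic function over a semialgebraic family of nonempty sets is semialgebraic. Every such family has a semialgebraic selection. A positive semialgebraic function on $(0,1]$ is asymptotic to $c\delta^\gamma$ as $\delta\downarrow0$, for some $c>0$ and $\gamma\in\mathbb Q$.*

## 3. Main Results

We normalize the data as follows.

**Assumption 3.1.**

(a) $\mathscr H$ is infinite-dimensional. This is used only for the lower bounds.

(b) Each $M_k$ is maximal monotone, and $\mathscr S$ contains a point $z^*=(p^*,q^*)$ with $\|z^*\|\le1$.

(c) $\mathscr F:\mathscr H^{2n}\to\mathscr H^{2n}$ is monotone and $1$-Lipschitz, and $\|\mathscr F0\|\le1$.

We measure (1.2) by the one-sided gap
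$$\operatorname{gap}(\zeta)=\sup\{\langle\mathscr F\zeta,\zeta-z\rangle: z\in\mathscr S,\ \|z\|\le1\}.$$
The minimax errors are
$$\mathcal E_N=\inf\sup\operatorname{res}(\zeta),\qquad \mathcal E_N^{\rm VI}=\inf\sup\max\{\operatorname{res}(\zeta),\operatorname{gap}(\zeta)\}.$$
Here the infima run over methods with $N$ calls, and the suprema over data satisfying Assumption 3.1. Since $\|R0\|\le\|p^*\|+\|q^*\|\le\sqrt2$, both errors are bounded.

Two lemmata provide the coefficients of our algorithms.

**Lemma 3.1.** *Let $\delta\in(0,1]$.*

(a) *If $r>\rho(\delta)$, there are weights $w_k>u_k>0$ such that*
$$\sum_kw_kd_k(z)<r^2\|z\|^2\ \text{ on }V\setminus\{0\},\qquad \sum_k\frac{e_k(\xi)}{u_k}<\|\xi\|^2\ \text{ on }V^\perp\setminus\{0\}.\tag{3.1}$$

(b) *If $r>\sigma(\delta)$, there are weights $w_k\ge1$ such that $\sum_kw_kd_k(z)\le r^2\|z\|^2$ on $V$.*

*Proof.* Let $\mathcal D$ and $\mathcal D'$ be the images of the unit balls of $V_{\mathscr G}$ and $V^\perp_{\mathscr G}$ under $(d_k)_k$ and $(e_k)_k$. By the Gram matrix description, they are compact convex sets containing $0$.

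(a) The closed convex set $\Omega=\{(d,e)\ge0:\sum_k\sqrt{d_ke_k}\ge r\}$ is disjoint from $\mathcal D\times\mathcal D'$. For small $\epsilon>0$, it is also disjoint from $(\mathcal D+\epsilon\mathbf 1)\times(\mathcal D'+\epsilon\mathbf 1)$. Strict separation gives $(\nu,\theta)$ such that
$$s_1+s_2<\inf_\Omega\big(\langle\nu,d\rangle+\langle\theta,e\rangle\big),\qquad s_1:=\max_{\mathcal D+\epsilon\mathbf 1}\langle\nu,\cdot\rangle,\quad s_2:=\max_{\mathcal D'+\epsilon\mathbf 1}\langle\theta,\cdot\rangle .$$
Since $\Omega$ is upward closed, $\nu,\theta\ge0$, and so $s_1,s_2\ge0$. Points of $\Omega$ supported on the index $k$ show that the infimum is at most $2r\sqrt{\nu_k\theta_k}$. Hence all $\nu_k$ and $\theta_k$ are positive, $s_1,s_2>0$, and $s_1s_2<r^2\nu_k\theta_k$. Take $w_k=r^2\nu_k/s_1$ and $u_k=s_2/\theta_k$. The shift by $\epsilon\mathbf 1$ makes both inequalities in (3.1) strict.

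(b) Separate $\mathcal D$ from $\{d\ge0:\sum_kd_k\ge r^2\}$. This gives $\nu\ge0$ with $0\le\max_{\mathcal D}\langle\nu,\cdot\rangle<r^2\min_k\nu_k$. Take $w=\nu/\min_k\nu_k$. □

Given weights as in (a), put $\omega=(w-u,u)$. For $\mathbf q=(q',q'')\in\mathscr H^n\times\mathscr H^n$, write $\|\mathbf q\|_\omega^2=\|q'\|_{w-u}^2+\|q''\|_u^2$.

**Lemma 3.2.** *For weights as in Lemma 3.1(a), there are matrices $D\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{2n\times2n}$ with the following properties. For all $q\in\mathscr H^n$,*
$$t\|Dq\|_u^2+\operatorname{res}(Dq,q)^2\le\|q\|_u^2.\tag{3.2}$$
*For all $\mathbf q=(q',q'')$ and all $z=(p,q)\in V_{\mathscr H}$, with $(p',p'')=C\mathbf q$,*
$$t\|C\mathbf q-(p,p)\|_\omega^2+\operatorname{res}(p'',q'')^2\le\|\mathbf q-(q,q)\|_\omega^2+r^2\|z\|^2.\tag{3.3}$$

*Proof.* It suffices to take $\mathscr H=\mathbb R$. Let $E$ be the diagonal matrix of the form $\sum_ku_kd_k$, and let $\Pi$ be the orthogonal projection onto $V^\perp$.

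Suppose that $(E+s\Pi)\zeta=0$ for some $s\in[0,1]$, and put $\xi=\Pi\zeta$. Then $\zeta=-sE^{-1}\xi$, so
$$\|\xi\|^2=\langle\zeta,\xi\rangle=s\sum_ke_k(\xi)/u_k .$$
By (3.1), $\xi=0$, and hence $\zeta=0$. Thus $E+s\Pi$ is invertible on $[0,1]$, and its inertia is constant. Consequently, the form
$$\Phi(\zeta)=\sum_ku_kd_k(\zeta)+\operatorname{res}(\zeta)^2$$
has negative index $n$. A negative definite subspace of dimension $n$ contains no nonzero vector with $q=0$. It is therefore a graph $p=Dq$, which proves (3.2).

Now consider, on $\mathbb R^{2n}\times\mathbb R^{2n}\times V$, the form
$$\Psi(\zeta',\zeta'',z)=\sum_k(w_k-u_k)d_k(\zeta'-z)+\Phi(\zeta''-z)-r^2\|z\|^2 .$$
In the variables $(\zeta'-z,\zeta''-z,z)$, we see that its negative index is $2n+\dim V$. By (3.1), it is negative definite on $\{0\}\times\{0\}\times V$. Extend this subspace to a negative definite subspace of dimension $2n+\dim V$. The extension has the form $W\times V$, with $\dim W=2n$. Since $\Psi\ge0$ when $z=0$ and $q'=q''=0$, the space $W$ is a graph $(p',p'')=C(q',q'')$. The inequality $\Psi\le0$ on $W\times V$ is (3.3). □

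Define $\mathbf G\mathbf q=(Rp',Rp'')$, where $(p',p'')=C\mathbf q$. One evaluation costs two calls. By (3.3) with $z=0$, the map $\mathbf G$ is a $t^{-1/2}$-contraction for $\|\cdot\|_\omega$. Taking $z=z^*$ and writing $\mathbf q^*=(q^*,q^*)$, we obtain
$$t\|\mathbf G\mathbf q-\mathbf q^*\|_\omega^2\le\|\mathbf q-\mathbf q^*\|_\omega^2+r^2.\tag{3.4}$$
We shall also use the scalar inequality
$$(x+\mu)^2-tx^2\le2\mu^2/\delta.\tag{3.5}$$
If $\mu=\|\mathbf G\mathbf q-\mathbf q\|_\omega$, then $\|\mathbf q-\mathbf q^*\|_\omega\le\|C\mathbf q-(p^*,p^*)\|_\omega+\mu$. Hence (3.3) and (3.5) give
$$\operatorname{res}(p'',q'')^2\le r^2+2\mu^2/\delta.\tag{3.6}$$

**Remark 3.1.** Suppose that the entries of $\omega$ lie in $[1/\Theta,\Theta]$. After $i$ iterations of $\mathbf G$ from $0$, we have $\mu\le2\sqrt\Theta\,t^{-i/2}$ and $\|Rp''-q''\|\le\sqrt\Theta\,\mu$. By (3.6), $O\big(\delta^{-1}\log(2+\Theta/(r\delta))\big)$ calls give $\operatorname{res}(p'',Rp'')\le2r$.

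Our first algorithm removes the logarithm. Suppose that $\rho>0$ on $(0,1]$. Take $r=2\rho(\delta)$ and select the weights semialgebraically in $\delta$. The subscript $j$ on $r,\omega,C,D,\mathbf G$ will refer to $\delta_j=2^{-j}$.

By Lemma 2.4, there is $\Lambda\ge1$ such that $r_j\le\Lambda r_{j+1}$ and the norms of $\omega_j$ and $\omega_{j+1}$ differ by at most the factor $\Lambda$. Fix an integer $c\ge1$ such that $2^c\ge\Lambda^4$ and $2^cr_0^2\ge\max_kw_k$, where $w$ is taken at $\delta=1$.

**Algorithm 3.1.** Optimal method for (1.1)

**Initialization:** Choose $J\in\mathbb N$ and set $\mathbf q=0$.

**Step 1:** For $j=0,\dots,J$, repeat $\mathbf q\leftarrow\mathbf G_j\mathbf q$ exactly $c2^j$ times.

**Step 2:** Starting from $\mathbf q$, perform $2^J$ steps of the iteration in Lemma 2.2 for $\mathbf G_J$. Denote the result by $(q',q'')$, put $(p',p'')=C_J(q',q'')$, and set $(p,q)=(p'',q'')$.

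**Step 3:** For $j=J,\dots,0$, repeat exactly $c2^j$ times
$$g=Rp-q,\qquad (p,q)\leftarrow(p+D_jg,\ q+g).$$

**Output:** $\zeta=(p,Rp)$.

**Proposition 3.1.** *Algorithm 3.1 makes $O(2^J)$ calls, and $\operatorname{res}(\zeta)\lesssim\rho(2^{-J})$.*

*Proof.* The number of calls is a geometric sum. Put $h_j=r_j^2/\delta_j$, and note that $(1+\delta_j)^{2^j}\ge2$. By (3.4), stage $j$ of Step 1 turns a squared distance $x$ from $\mathbf q^*$ into one of at most $2^{-c}x+h_j$.

Stage $0$ starts with $x\le2^ch_0$. If stage $j-1$ ends with at most $2h_{j-1}$, then stage $j$ starts with
$$x\le2\Lambda^2h_{j-1}\le\Lambda^4h_j\le2^ch_j .$$
By induction, Step 1 ends in the ball $\|\mathbf q-\mathbf q^*\|_{\omega_J}^2\le2h_J$.

This ball is invariant under $\mathbf G_J$ by (3.4), so it contains the fixed point of $\mathbf G_J$. By Lemma 2.2 and (3.6), Step 2 ends with
$$\mu^2:=\|\mathbf G_J\mathbf q-\mathbf q\|_{\omega_J}^2\le32\,\delta_Jr_J^2,\qquad \operatorname{res}(p,q)^2\le65\,r_J^2 .$$

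In Step 3, an update replaces $g$ by $R(p+D_jg)-Rp$. By (3.2), each stage therefore multiplies $\|g\|_u^2$ by at most $2^{-c}$. Changing the weights costs at most $\Lambda^2$. Hence $\|g\|_u\le\mu$ throughout, in the current weights.

The total displacement during stage $j$ has the form $(D_j\tilde q,\tilde q)$. Since $q=Rp-g$ at both ends of the stage, $\|\tilde q\|_u\le\|D_j\tilde q\|_u+2\mu$. Now (3.2) and (3.5) give $\operatorname{res}(D_j\tilde q,\tilde q)^2\le8\mu^2/\delta_j$. The final weights do not depend on $J$, so the final $g$ satisfies $\|g\|\lesssim\mu$. Therefore
$$\operatorname{res}(\zeta)\lesssim r_J+\sum_{j=0}^J2^{j/2}\mu+\mu\lesssim r_J .\qquad\square$$

We next bound all methods from below.

**Proposition 3.2.** *For every $V$ and every $N\ge1$,*
$$\mathcal E_N\ge\tfrac17\rho(1/N),\qquad \mathcal E_N^{\rm VI}\ge\tfrac17\sigma(1/N).$$

*Proof.* Let $\delta=1/N$ and $\kappa=t^{-1/2}$. Fix a $\delta$-flex $z=(p,q)$ and a vector $\xi=(a,b)\in\mathscr G^{2n}$ with $\|\xi\|\le1$ and all $e_k(\xi)\ge0$. Abbreviate $d_k=d_k(z)$ and $e_k=e_k(\xi)$.

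*The operators.* Define a unit vector $\bar x\in\mathbb R^{N+1}$ by $\bar x_i=\sqrt{1-\kappa^2}\,\kappa^{i-1}$ for $i\le N$ and $\bar x_{N+1}=\kappa^N$. The map
$$f(x)=\Big(\bar x_1,\ \kappa x_1,\dots,\kappa x_{N-1},\ \kappa\sqrt{x_N^2+x_{N+1}^2}\Big)$$
is $\kappa$-Lipschitz and fixes $\bar x$.

Let $\mathscr H_0=\mathscr G^{N+1}\oplus\mathscr G^{2N}$. Write an element of $\mathscr H_0^{n_k}$ as $(X_1,\dots,X_{N+1};Y_1,\dots,Y_{2N})$, with entries in $\mathscr G^{n_k}$, and put $Y_0=0$. Let $\chi_i=1/N$ for $i\le N$ and $\chi_i=0$ otherwise. Set
$$x_i=\frac{\langle X_i,p_k\rangle}{\|p_k\|^2},\qquad \gamma_i=\big(\kappa^2d_k\chi_i\|x-\bar x\|^2+\|Y_{i-1}\|^2\big)^{1/2},$$
$$R_k^0(X;Y)=\Big(\big(f_i(x)q_k\big)_{i\le N+1};\ \big(\gamma_ib_k/\|b_k\|\big)_{i\le2N}\Big).$$
Quotients with zero denominator are read as zero. Note that $p_k=0$ implies $q_k=0$ and $d_k=0$, while $b_k=0$ implies $a_k=0$ and $e_k=0$.

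For two inputs, the squared distance between the outputs is at most
$$\kappa^2(\|q_k\|^2+d_k)\|x-x'\|^2+\|Y-Y'\|^2=\|p_k\|^2\|x-x'\|^2+\|Y-Y'\|^2 .$$
Thus $R_k^0$ is nonexpansive. The vector $z^0=((\bar x_iz)_i;0)$ belongs to $V_{\mathscr H_0}$ and to the graph of $R^0$, and $\|z^0\|\le1$.

*A separating functional.* Since $\|b_k\|^2=e_k+\kappa^2\|a_k\|^2$, the Cauchy–Schwarz inequality gives
$$\gamma_i\|b_k\|\ge\kappa\sqrt{d_ke_k\chi_i}\,\|x-\bar x\|+\kappa\|a_k\|\|Y_{i-1}\| .$$
Suppose that $X_{N+1}=0$, and that $Y_{2N}=0$ or $a=0$. Then $\|x-\bar x\|\ge\kappa^N$, and telescoping yields
$$\sum_{i=1}^{2N}\kappa^{-i}\big(\langle a_k,Y_i\rangle+\gamma_i\|b_k\|\big)\ge\kappa^N\sqrt{Nd_ke_k}.$$
Put $\hat\xi=(2N)^{-1/2}\big(0;(\kappa^{2N-i}\xi)_i\big)$. Then $\|\hat\xi\|\le1$ and $\hat\xi\perp z^0$. Also $\kappa^{3N}/\sqrt2\ge\exp(-3/2)/\sqrt2>1/7$. Hence every graph point $\zeta^0$ of $R^0$ whose inputs satisfy the above conditions obeys
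$$\langle\hat\xi,\zeta^0\rangle\ge\tfrac17\sum_k\sqrt{d_ke_k}.\tag{3.7}$$

*The resisting oracle.* Give $X_i$ the level $i$ and $Y_i$ the level $\max\{1,i-N+1\}$. For $1\le l\le N$, if the input of $R^0$ vanishes on all levels $\ge l$, then its output vanishes on all levels $>l$.

Fix a method. We construct a linear isometry $U:\mathscr H_0\to\mathscr H$ and take $R_k=UR_k^0U^*$. When the $l$-th query arrives, define $U$ on level $l$ with range orthogonal to its previous range and to all entries of the queries made so far. After the last query, do the same for level $N+1$.

The image of the $l$-th query under $U^*$ then vanishes on all levels $\ge l$. Its answer involves $U$ only where it is already defined, so the construction is consistent. Both $X_{N+1}$ and $Y_{2N}$ have level $N+1$. Hence (3.7) applies to $\zeta^0=U^*\zeta$. Moreover, $Uz^0\in\mathscr S$.

If $\xi$ is a $\delta$-stress, then $U\hat\xi\perp V_{\mathscr H}$, so $\operatorname{res}(\zeta)\ge\langle U\hat\xi,\zeta\rangle$. Maximizing over $z$ and $\xi$ proves the first bound.

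For the second bound, assume $\sigma(\delta)>0$ and let $z$ attain it. Take $a=0$ and $\|b_k\|=\sqrt{d_k}/\sigma(\delta)$. Give all $Y_i$ the level $0$, fix $U$ on this level in advance, and let $\mathscr F$ be the constant map $U\hat\xi$. The same construction ensures $X_{N+1}=0$. By (3.7),
$$\operatorname{gap}(\zeta)\ge\langle U\hat\xi,\zeta-Uz^0\rangle\ge\sigma(\delta)/7.\qquad\square$$

The following result excludes all exponents larger than $1$.

**Proposition 3.3.** *If $\rho>0$ on $(0,1]$, then $\rho(\delta)\gtrsim\delta$.*

*Proof.* For a tuple $S=(S_k)$ of linear maps on the spaces $\mathscr G^{n_k}$, put
$$\mathcal K(S)=\{(p,Sp)\}\cap V_{\mathscr G},\qquad \mathcal K^*(S)=\{(-S^Tb,b)\}\cap V_{\mathscr G}^\perp .$$
The two graphs are orthogonal complements. Hence $\dim\mathcal K(S)-\dim\mathcal K^*(S)$ does not depend on $S$. The number $\nu(S)=\dim\mathcal K(S)$ is the nullity of a matrix that depends affinely on $S$. It is therefore upper semicontinuous, and it takes its minimum $\nu_0$ on a dense set.

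Fix $\delta>0$. There are a $\delta$-flex $(p,q)$, a $\delta$-stress $(a,b)$ and an index $j$ with $p_j\ne0$ and $b_j\ne0$. Their entries span subspaces of $\mathscr G$ of dimensions at most $\dim V$ and $\dim V^\perp$. After an orthogonal transformation of the stress, these subspaces are orthogonal. Define
$$S_k=\frac{q_kp_k^T}{\|p_k\|^2}-\frac{b_ka_k^T}{\|b_k\|^2},$$
omitting terms with zero denominator. Then $\|S_k\|\le\sqrt t$, $Sp=q$ and $S^Tb=-a$.

Let $S'$ be obtained by adding $b_jp_j^T$ to $S_j$. If $(p',S'p')\in V_{\mathscr G}$, then pairing with $(a,b)$ gives $\langle p_j,p_j'\rangle=0$, and so $S'p'=Sp'$. Thus $\mathcal K(S')$ is a subspace of $\mathcal K(S)$ that omits $(p,q)$. It follows that $\nu(S)>\nu_0$.

Letting $\delta\downarrow0$ along a subsequence, we obtain a tuple with all norms at most $1$ and $\nu>\nu_0$. By density, there is also such a tuple with $\nu=\nu_0$. Pass from the first to the second by changing one block at a time. We find tuples $S,S'$ with norms at most $1$ that differ in only one block, say block $j$, and satisfy $\nu(S)>\nu(S')$.

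Then $\mathcal K(S)\not\subset\mathcal K(S')$ and $\mathcal K^*(S)\not\subset\mathcal K^*(S')$. So there are unit vectors $(p,q)\in\mathcal K(S)$ and $(a,b)\in\mathcal K^*(S)$ with $p_j\ne0$ and $b_j\ne0$. They are a $0$-flex and a $0$-stress. Hence
$$\rho(\delta)\ge\delta\,t^{-1/2}\|p_j\|\|b_j\|\qquad\forall\delta\in(0,1].\qquad\square$$

**Theorem 3.1.** *Under Assumption 3.1(a)–(b), exactly one of the following holds for each coupling $V$.*

(i) *$\rho(\delta)=0$ for some $\delta>0$. In this case, $\mathcal E_N\lesssim\theta^N$ for some $\theta\in(0,1)$.*

(ii) *$\rho(\delta)\asymp\delta^\alpha$ for a rational $\alpha=\alpha(V)\in[0,1]$. In this case, $\mathcal E_N\asymp N^{-\alpha}$, and Algorithm 3.1 attains this order.*

*Proof.* Suppose that $\rho(\delta)=0$. Keep $\delta$ fixed and select the weights of Lemma 3.1(a) semialgebraically in $r\in(0,1]$. By Lemma 2.4, the entries of $\omega$ and their reciprocals are bounded by a power of $1/r$ for small $r$. By Remark 3.1, $O(\log(1/r))$ calls give residual at most $2r$. This proves (i).

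Otherwise, Lemma 2.4 gives $\rho(\delta)\asymp\delta^\alpha$ with $\alpha\in\mathbb Q$. Boundedness of $\rho$ gives $\alpha\ge0$, and Proposition 3.3 gives $\alpha\le1$. Propositions 3.1 and 3.2 give the matching bounds. □

We turn to the variational inequality. Suppose that $0<r:=2\sigma(\delta)\le1$. Select the weights $w_k\ge1$ of Lemma 3.1(b) semialgebraically in $\delta$. For $x=(p,q)$ and $x'=(p',q')$ in $V_{\mathscr H}$, define
$$[x,x']=\langle q,q'\rangle_w+r^2\langle x,x'\rangle,\qquad |x|=[x,x]^{1/2}.$$
The choice of the weights gives
$$t\|p\|_w^2\le|x|^2,\qquad \|x\|^2\le2|x|^2.\tag{3.8}$$
For $\eta\in[0,r]$, define $\mathcal B_\eta:V_{\mathscr H}\to V_{\mathscr H}$ and the discrepancy $\psi$ by
$$[\mathcal B_\eta x,x']=\langle q-Rp,q'\rangle_w+\langle r^2x+\eta\mathscr Fx,x'\rangle,\qquad \psi(x)^2=\|q-Rp\|_w^2+r^2\|x\|^2 .$$
Each can be evaluated with one call. By (3.8), in the norm $|\cdot|$, the function $\psi$ is $2$-Lipschitz. The operator $\mathcal B_\eta$ is $4$-Lipschitz and strongly monotone with modulus $1-t^{-1/2}\ge\delta/4$. Let $x_\eta$ denote its zero.

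**Algorithm 3.2.** Tseng-type method for (1.2)

**Initialization:** Choose $\delta$, and set $\eta_-=0$ and $\eta_+=r$.

**Step 1:** Put $\eta=(\eta_-+\eta_+)/2$. Starting from $0$, use the iteration in Lemma 2.3 with $A=0$ and $B=\mathcal B_\eta$ to find $\tilde x$ with $|\tilde x-x_\eta|\le r/2$.

**Step 2:** If $\psi(\tilde x)\le2r$, set $\eta_-=\eta$. Otherwise, set $\eta_+=\eta$. If $\eta_+-\eta_->r\delta$, return to Step 1.

**Step 3:** Compute $\tilde x=(\tilde p,\tilde q)$ as in Step 1, with $\eta=\eta_+$.

**Output:** $\zeta=(\tilde p,R\tilde p)$.

**Proposition 3.4.** *For small $\delta$, Algorithm 3.2 makes $O(\delta^{-1}\log^2(1/\delta))$ calls, and $\max\{\operatorname{res}(\zeta),\operatorname{gap}(\zeta)\}\lesssim\sigma(\delta)$.*

*Proof.* By Lemma 2.4, $1/r$ and the weights are bounded by powers of $1/\delta$. The same holds for $|x_\eta|\le(4/\delta)|\mathcal B_\eta0|$. Each use of Lemma 2.3 therefore takes $O(\delta^{-1}\log(1/\delta))$ calls, and there are $O(\log(1/\delta))$ uses.

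Write $x_\eta=(p,q)$, and let $z=(\bar p,\bar q)\in\mathscr S$ with $\|z\|\le1$. Nonexpansiveness and (3.8) give
$$\begin{aligned}2\langle q-Rp,q-\bar q\rangle_w&=\|q-Rp\|_w^2+\|q-\bar q\|_w^2-\|Rp-R\bar p\|_w^2\\&\ge\|q-Rp\|_w^2-r^2\|x_\eta-z\|^2 .\end{aligned}$$
Substituting this into $[\mathcal B_\eta x_\eta,x_\eta-z]=0$, we find that
$$\psi(x_\eta)^2+2\eta\langle\mathscr Fx_\eta,x_\eta-z\rangle\le r^2\|z\|^2\le r^2.\tag{3.9}$$

In particular, $\psi(x_0)\le r$. The bisection thus preserves the inequality $\psi(x_{\eta_-})\le3r$. It also preserves the alternative that $\eta_+=r$ or $\psi(x_{\eta_+})\ge r$. In either case, (3.9) gives $\operatorname{gap}(x_{\eta_+})\le r/2$.

Since $\|x_{\eta_-}\|\le3$, strong monotonicity shows that, at termination,
$$|x_{\eta_+}-x_{\eta_-}|\le\frac4\delta(\eta_+-\eta_-)\sqrt2\,\|\mathscr Fx_{\eta_-}\|\lesssim r .$$
Hence $\psi(x_{\eta_+})\lesssim r$. This implies $\|x_{\eta_+}\|\lesssim1$ and $\|\zeta-x_{\eta_+}\|\lesssim r$. Both estimates follow, because $x_{\eta_+}\in V_{\mathscr H}$ and $\mathscr F$ is Lipschitz. □

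The difference of two distinct solutions of (1.1) yields a nonzero $0$-flex. If there is no such flex, then $\mathscr S$ is a singleton and (1.2) adds nothing to (1.1).

**Theorem 3.2.** *Let Assumption 3.1 hold, and let $V$ have a nonzero $0$-flex. Then $\sigma(\delta)\asymp\delta^\beta$ for a rational $\beta=\beta(V)\in[0,1/2]$, and*
$$N^{-\beta}\lesssim\mathcal E_N^{\rm VI}\lesssim\Big(\frac{\log^2N}{N}\Big)^\beta\qquad(N\ge2).$$

*Proof.* A nonzero $0$-flex has $p\ne0$, so $\sigma(\delta)\ge\sqrt\delta\,\|p\|$. Lemma 2.4 now gives the first assertion. The lower bound is Proposition 3.2. The upper bound is trivial for $\beta=0$. For $\beta>0$, apply Proposition 3.4 with $\delta$ a suitable multiple of $N^{-1}\log^2N$. □

There are no further restrictions on either exponent.

**Theorem 3.3.** *Every rational number in $[0,1]$ equals $\alpha(V)$ for some coupling $V$. Every rational number in $[0,1/2]$ equals $\beta(V)$ for some coupling $V$.*

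*Proof.* The coupling $\{q=0\}\subset\mathbb R^2$ has $\alpha=\beta=0$. Let $s=j/m$, where $m\ge2$ and $1\le j\le m$. We construct couplings $V_1$ and $V_2$ with
$$\alpha(V_1)=\beta(V_1)=\frac s2,\qquad \alpha(V_2)=\frac{1+s}2 .$$

*The construction.* For $x=(x_0,\dots,x_m)$, define linear maps $P$ and $Q$ with $m$ blocks by
$$P_kx=(x_{k-1}+x_{k+1},\,0),\qquad Q_kx=(x_{k-1}-x_{k+1},\,2x_k)\qquad(1\le k<m),$$
$$P_mx=(Q_1x,\dots,Q_{m-1}x,\,0),\qquad Q_mx=(P_1x,\dots,P_{m-1}x,\,x_m).$$
The map $Q$ is injective, and
$$\|Q_kx\|^2-\|P_kx\|^2=4\big(\|x_k\|^2-\langle x_{k-1},x_{k+1}\rangle\big)\qquad(k<m).\tag{3.10}$$
In this proof, $p,q,a,b$ without subscripts denote the first $m$ blocks. Given $q$, let $x=(Q^TQ)^{-1}Q^Tq$. Then
$$\|q\|^2-\|Px\|^2=\|q-Qx\|^2+\|x_m\|^2.\tag{3.11}$$
In both couplings, $q$ is free, $p=Px$, and there is one further block:
$$V_1:\ \ p_{m+1}=x_j,\ \ q_{m+1}=0;\qquad\quad V_2:\ \ p_{m+1}=(g,x_j),\ \ q_{m+1}=(g,g'),$$
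where $g$ and $g'$ are free.

*A Hölder estimate.* Suppose that $\|x\|\lesssim1$, $0<\epsilon\lesssim1$, and that vectors $p',q$ satisfy
$$\|p'-Px\|+\|q-Qx\|+\|x_m\|\lesssim\epsilon,\qquad \|q_k\|^2-\|p'_k\|^2\le\epsilon^2\quad(k<m).$$
We claim that
$$\|x_j\|\lesssim\epsilon^s.\tag{3.12}$$
Indeed, (3.10) gives
$$\|x_k\|^2\lesssim\|x_{k-1}\|\|x_{k+1}\|+\epsilon\big(\|x_{k-1}\|+\|x_k\|+\|x_{k+1}\|+\epsilon\big).$$
Absorb the term $\epsilon\|x_k\|$ by Young's inequality, and put $X_k=\|x_k\|+\epsilon$. Then $X_k^2\lesssim X_{k-1}X_{k+1}$. So $\log X_k+c'k^2$ is a convex sequence for some constant $c'$. Therefore $X_j\lesssim X_0^{1-s}X_m^s\lesssim\epsilon^s$, as claimed.

*Flexes.* For a $\delta$-flex of either coupling, (3.11) gives
$$\sum_{k\le m}d_k+\|q-Qx\|^2+\|x_m\|^2=\delta\|p\|^2\le\delta .$$
Also $\|q_k\|^2-\|p_k\|^2\le\delta$. Applying (3.12) with $p'=p$ and $\epsilon=\sqrt\delta$, we obtain
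$$d_k\le\delta\quad(k\le m),\qquad d_{m+1}\lesssim\delta^s.\tag{3.13}$$

Conversely, take $x_k=\delta^{k/(2m)}$, $q=Qx$ and $g=g'=0$. By (3.10), $\|p_k\|=\|q_k\|$ for $k<m$. Since $\|p_m\|\ge\|q_1\|\ge1$, we have $d_m=\delta(\|p_m\|^2-1)\ge0$. Finally, $d_{m+1}=t\delta^s$. After a bounded rescaling, this is a $\delta$-flex with $d_{m+1}\asymp\delta^s$. Its limit as $\delta\downarrow0$ is a nonzero $0$-flex. Hence $\beta=s/2$ for both couplings.

*Stresses of $V_1$.* The vector whose only nonzero entry is $b_{m+1}=1$ is a stress with $e_{m+1}=1$. Together with $\rho\le\sigma$, this gives $\alpha(V_1)=s/2$.

*Stresses of $V_2$.* For a $\delta$-stress, write $a_{m+1}=(a',a'')$. Orthogonality to $V_2$ means that $b_{m+1}=(-a',0)$ and
$$\langle a,Px\rangle+\langle b,q\rangle+\langle a'',x_j\rangle=0\qquad\forall q.\tag{3.14}$$
Thus $e_{m+1}=(\delta\|a'\|^2-\|a''\|^2)/t$. It follows that $e_{m+1}\le\delta$ and $\|a''\|\le\sqrt\delta$.

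Choose $q=-b$ in (3.14). Using (3.11), we obtain
$$\|q\|^2-\|a\|^2+\|a-Px\|^2+\|q-Qx\|^2+\|x_m\|^2=2\langle a'',x_j\rangle .$$
Consequently,
$$\sum_{k\le m}e_k+\|a-Px\|^2+\|q-Qx\|^2+\|x_m\|^2\le\delta+2\sqrt\delta\,\|x_j\|=:\epsilon^2 .$$
Since $\|q_k\|^2-\|a_k\|^2\le e_k\le\epsilon^2$, estimate (3.12) applies with $p'=a$. As $\sqrt\delta\le\epsilon\lesssim1$, it gives $\epsilon^2\lesssim\sqrt\delta\,\epsilon^s$. Using $s(2-s)\le1$, we conclude that
$$\epsilon^2\lesssim\delta^{1/(2-s)}\le\delta^s .$$
Hence $e_k\lesssim\delta^s$ for $k\le m$. Together with (3.13) and $e_{m+1}\le\delta$, this proves $\rho(\delta)\lesssim\delta^{(1+s)/2}$.

For the reverse inequality, take $a=b=0$, $a''=0$ and $a'=1/\sqrt2$. This stress has $e_{m+1}\asymp\delta$, and we pair it with the flex constructed above. □

When the resolvent of $M_k$ is unavailable, as in [1], forward-backward-forward steps attain the same exponents.

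**Corollary 3.1.** *Suppose that $M_k=A_k+B_k$, where $A_k$ is maximal monotone and $B_k$ is monotone and $L$-Lipschitz, with $L\ge1$ known. Then the upper bounds in Theorem 3.1(ii) and Theorem 3.2 hold up to powers of $\log N$, with constants depending also on $L$, when $N$ counts evaluations of the $B_k$ and of resolvents of multiples of the $A_k$.*

*Proof.* Fix $\delta$, and use the iteration in Remark 3.1 in place of Algorithm 3.1. In this iteration and in Algorithm 3.2, the weights, their reciprocals, the iterates and the number of calls are bounded by powers of $1/\delta$. Each exact step contracts the distance to the relevant limit, so evaluation errors accumulate at most additively. It therefore suffices to answer each call by a graph point within a sufficiently high fixed power of $\delta$ of the exact one.

Apply Lemma 2.3 with $A=A_k+I-\sqrt2p_k$, $B=B_k$ and $\mu=1$. The pairs
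$$\big(y_i,\ \sqrt2p_k-y_i+(x_i-x_{i+1})/\lambda\big)$$
lie in the graph of $M_k$ and converge geometrically to the required point. Hence $O(L\log(1/\delta))$ steps per call suffice. □

## 4. An Application and an Example

**4.1. Split variational inclusions with multiple output sets.** Let $T_1,\dots,T_K$ be nonzero real matrices acting on $\mathscr H^l$. Suppose that the stacked matrix $T$ is injective, with range $Y$ and left inverse $T^+$. The map $x\mapsto(y,v)=(Tx,0)$ identifies $\bigcap_kT_k^{-1}M_k^{-1}(0)$ with the solution set of (1.1) for
$$V=\{(p,q):p=q\in Y\}.$$
An outer operator $F$ acting on $x$ corresponds to $\mathscr F(y,v)=((T^+)^TFT^+y,\,0)$.

**Theorem 4.1.** *For this coupling, $\beta=1/2$. Moreover, $\alpha=1$ if $T$ is surjective, and $\alpha=1/2$ otherwise.*

*Proof.* On $V$, we have $d_k=\delta\|p_k\|^2$, so $\sigma(\delta)=\sqrt{\delta/2}$. Also, $V^\perp=\{(a,b):a+b\in Y^\perp\}$. If $Y^\perp=\{0\}$, then $e_k=\delta\|b_k\|^2/t$, and $\rho(\delta)\asymp\delta$. Otherwise, a unit vector $b\in Y^\perp$ gives the stress $(0,b)$, with $e_k=\|b_k\|^2$. Since every $T_k$ is nonzero, $\rho(\delta)\gtrsim\sqrt\delta$. The reverse bound follows from $\rho\le\sigma$. □

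By Corollary 3.1, the problem of [1] with such matrices can be solved with residual and gap of order $N^{-1/2}$, up to logarithms, even if $F$ is merely monotone and Lipschitz. In the convex bilevel case $F=\nabla h$, the gap also bounds the excess of the outer objective.

**4.2. A five-player game.** Exponents above $1/2$ and below $1$ already occur in small systems. Consider the equilibrium conditions $0\in M_ky_k+(Gy)_k$, $k=1,\dots,5$, where each $M_k$ is maximal monotone on $\mathscr H$ and
$$G=\begin{pmatrix}1&2&-3&0&0\\0&1&-1&0&0\\-1&-3&4&0&0\\0&1&-1&1&-1\\0&-1&1&-1&1\end{pmatrix}.$$
We show that $\alpha=3/4$ and $\beta=1/4$.

In the coordinates $(y,v)$, we have $V=\{(y,-Gy)\}$. Put $g_k=\langle y_k,(Gy)_k\rangle$, so that $d_k=\delta\|p_k\|^2-2g_k$. With
$$h=y_1+y_2-2y_3,\qquad s=y_2-y_3,\qquad c=y_4-y_5,$$
direct expansion gives
$$g_1+g_2+g_3=\|h\|^2,\qquad 2g_2+g_3=2\|s\|^2-\langle y_3,h\rangle,\qquad g_4+g_5=\langle c,c+s\rangle .$$
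A $\delta$-flex satisfies $g_k\le\delta$ for all $k$. The first identity gives $\|h\|^2\lesssim\delta$ and $d_1,d_2,d_3\lesssim\delta$. The second gives $\|s\|^2\lesssim\sqrt\delta$. Since $\langle c,c+s\rangle\ge-\|s\|^2/4$, the third gives $d_4,d_5\lesssim\sqrt\delta$.

A $\delta$-stress has the form $(G^T\ell,\ell)$. Put $g_k'=\langle\ell_k,(G^T\ell)_k\rangle$, so that $0\le e_k\le\delta-2g_k'$. We have
$$g_4'+g_5'=\|\ell_4-\ell_5\|^2,\qquad g_1'+g_2'+g_3'=\|\ell_1+\ell_2-2\ell_3\|^2+\langle\ell_2-\ell_3,\ell_4-\ell_5\rangle .$$
Hence $\|\ell_4-\ell_5\|\lesssim\sqrt\delta$, $e_4,e_5\lesssim\delta$, and $e_1,e_2,e_3\lesssim\sqrt\delta$. Therefore $\rho(\delta)\lesssim\delta^{3/4}$ and $\sigma(\delta)\lesssim\delta^{1/4}$.

For the reverse bounds, let $f_1,f_2$ be orthonormal and let $\tau=(\delta/32)^{1/4}$. Choose $y$ with
$$y_2=f_1,\qquad s=\tau f_2,\qquad h=2\tau^2f_1,\qquad y_4=-s/2,\qquad y_5=0 .$$
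Then $(g_1,\dots,g_5)=(4\tau^4,0,0,-\tau^2/4,0)$, and $\|p_1\|^2\to1/2$ as $\delta\downarrow0$. For small $\delta$, a bounded rescaling gives a $\delta$-flex with $d_4\gtrsim\sqrt\delta$. The vector $\ell=(0,0,0,1,1)/\sqrt2$ satisfies $G^T\ell=0$ and gives a stress with $e_4\asymp\delta$.

Thus $\rho(\delta)\asymp\delta^{3/4}$ and $\sigma(\delta)\asymp\delta^{1/4}$. By Theorem 3.1, the optimal residual for this system has exact order $N^{-3/4}$.

## 5. Conclusions

We classified the optimal deterministic rates for consistent, linearly coupled monotone inclusions in infinite-dimensional Hilbert space. Apart from geometric convergence, the possible rates are exactly $N^{-\alpha}$ with $\alpha\in\mathbb Q\cap[0,1]$. For monotone Lipschitz variational inequalities over the solution sets, the possible exponents are exactly the rationals in $[0,1/2]$.

Our results concern unit-step resolvents and finite coefficient matrices. We have not determined whether the logarithm in Theorem 3.2 is necessary, or how the exponents change when the operators are restricted to subdifferentials.
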